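# The optimal round exponent of parallel splitting for two-group separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel versions of the Alternating Direction Method of Multipliers (ADMM) need a proximal parameter that grows with the number $q$ of blocks. We determine how much dependence on $q$ is unavoidable for any parallel method. A coordinator knows the first group of variables and the constraints. Each of $q$ workers knows a Lipschitz convex function of $d$ bounded variables and sends $M$ bits per round. Computation, randomization and the coordinator's messages are unrestricted. For every fixed $d\ge2$ and accuracy $q^{-a}$ with fixed $a\ge 1$, the optimal worst-case number of rounds is
$$\max\{1,\ q^{1/2-1/d}M^{-2/d}\}$$
up to a factor $q^{o(1)}$. With short messages, planar blocks therefore need only polylogarithmically many rounds, three-dimensional blocks need $q^{1/6+o(1)}$, and the interior-point exponent $1/2$ is suboptimal in every fixed dimension. The upper bound requires no smoothness, strong convexity or condition on the coupling matrices, but the method attaining it is not computationally efficient. The lower bound also holds for Gauss-Seidel sweeps in a fixed order, and for linearized symmetric ADMM under any adaptive parameter rule.

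**Key words.** Convex programming; Alternating direction method of multipliers; Jacobian splitting; Communication rounds; Optimal lower bound; Complexity

## 1 Introduction

We study the separable convex model

$$
\begin{array}{ll}
\min & f(x)+\sum_{j=1}^q g_j(y_j)\\
\text{s.t.} & Ax+\sum_{j=1}^q B_jy_j=c,\quad x\in\mathcal X,\quad y_j\in\mathcal Y_j,\ \ j=1,\dots,q.
\end{array}\tag{1}
$$

Here $x$ collects the first group of variables and may have any finite dimension, $f$ is closed, proper and convex, and $\mathcal X$ is compact and convex. Each $\mathcal Y_j$ is a closed convex subset of the Euclidean unit ball $\mathbb B\subset\mathbb R^d$, and each $g_j:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. We assume that some feasible point has finite objective value. An *$\epsilon$-solution* is a point of $\mathcal X\times\prod_j\mathcal Y_j$ whose objective value exceeds the optimum by at most $\epsilon$ and whose constraint residual has Euclidean norm at most $\epsilon$.

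The linearized symmetric ADMM (LSADMM) of Chang, Bai and Liu [1] updates the second group in parallel by

$$y_j^{k+1}=\arg\min_{y_j\in\mathcal Y_j}\Big\{g_j(y_j)-\langle\hat\lambda^k,B_jy_j\rangle+\frac{\tau r_j}{2}\|y_j-y_j^k\|^2\Big\},\tag{2}$$

where $\hat\lambda^k$ is an intermediate multiplier, $r_j>\sigma\|B_j\|^2$, and $\sigma$ is the penalty parameter. The threshold found in [1] for the proximal parameter $\tau$ is $q(2+\gamma)/4$, where $\gamma$ is the total dual stepsize. Thus more parallel blocks force shorter steps. That paper also asks for adaptive parameter rules. This raises a more basic question: how much of the dependence on $q$ can a better parallel method remove?

To state the question precisely, let a *coordinator* know all data of (1) except the $g_j$. We call these data *public*. Worker $j$ knows the public data and $g_j$. In one *round*, the coordinator sends an arbitrary message to each worker, and all workers simultaneously return $M$ bits each. In one *sweep*, the workers are addressed in the order $1,\dots,q$, and each message may depend on all earlier replies. A round is a special case of a sweep. All parties may randomize and have unlimited computing power.

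Let $R_d(q,M,\epsilon)$ be the least $R$ with the following property: for all public data, some $R$-round method lets the coordinator output an $\epsilon$-solution with probability at least $2/3$, whatever the $g_j$ are. Two lines of earlier work concern this quantity.

The first consists of algorithms. Sharp proximal thresholds and sublinear rates for linearized or Jacobian ADMM appear in [1, 2, 3]. Proximal path-following needs $O(\sqrt\nu\log(\nu/\epsilon))$ iterations for a barrier with parameter $\nu$ [5]. Universal barriers [4] for the epigraphs of the $g_j$ give $\nu=O(qd)$, and hence the exponent $1/2$ in $q$. Dong et al. [6] minimize sums of low-dimensional functions with a nearly linear total number of subgradient calls, and Ghadiri et al. [7] bound the total communication for that problem. Both choose their queries sequentially.

The second consists of lower bounds, beginning with Tsitsiklis and Luo [8]. The round lower bounds in [9, 10] hide information in functions of many variables, so they do not apply to blocks of fixed dimension with known coupling. Assadi, Karpov and Zhang [11] obtain trade-offs between rounds and communication for linear programs of small total dimension. These results do not determine the dependence of $R_d$ on $q$.

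Put
$$Q=q^{1/2-1/d}M^{-2/d}.\tag{3}$$
Our upper bound comes from the following scheme, whose steps are specified in Sections 2 and 3.

---

**Algorithm 1** (for a given prior distribution on finitely many instances)

**Step 0.** Let $\pi$ be the prior and set $\Delta=7q$.

**Step 1.** Each worker sends the approximation of its epigraph described in Lemma 3. Condition $\pi$ on the replies and on the event (14).

**Step 2.** While the test (15) fails, each worker sends one random primal point and one random dual point, and $\pi$ is conditioned on the replies. Abort if the test has failed $\lceil Q\ln^{10}(q/\epsilon)\rceil$ times. When it holds, condition $\pi$ on the event (16).

**Step 3.** Halve $\Delta$. If $\Delta\ge\Delta_{\min}$, go to Step 1. Otherwise draw an instance from $\pi$ and output its regularized solution.

---

The paper has three contributions. First, for $d\ge2$ and large $q$, we prove $R_d\le C_d(1+Q)\ln^{12}(q/\epsilon)$. Second, for $d\ge3$, fixed $\delta>0$ and large $q$, we prove that $q^{-\delta}Q$ sweeps are necessary whenever $\epsilon\le1/q$ and $Q\ge q^\delta$. Together these bounds give the exact exponent for every block dimension and every polynomial message length. Third, we transfer the lower bound to methods such as (2), whose workers return exact real vectors.

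Several tools are borrowed. The upper bound uses polytope approximation [12], sensitivity sampling [13] and the minimax principle [14]. The lower bound uses pointer chasing [15], polynomial designs [16], two-source extraction [17] and tabulation hashing [18]. Its recursive labels are in the spirit of tree codes [19].

Section 2 expresses the remaining uncertainty about a solution through primal and dual points. Section 3 proves both bounds, Section 4 applies the lower bound to LSADMM, and Section 5 concludes.

## 2 A primal-dual interpretation

Until the end of Section 3.2, $d\ge2$ is fixed, $\epsilon\in(0,1]$, $q$ is sufficiently large in terms of $d$, and $C$ denotes constants depending only on $d$. Set

$$\ell=\ln\frac q\epsilon,\quad \theta=\ell^{-2},\quad \kappa=\frac\epsilon q,\quad \zeta=\kappa^4,\quad \eta=(M\sqrt q)^{-2/d},\quad \Delta_{\min}=\frac{\theta\epsilon^3}{q^2}.$$

Then
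$$\eta\sqrt q=\eta^{-(d-2)/2}/M=Q,\qquad q\zeta\le\theta\Delta_{\min}.\tag{4}$$

Eliminate the first group by defining
$$G(y)=\frac\kappa2\|y\|^2+\min\Big\{f(x):x\in\mathcal X,\ Ax+\sum_jB_jy_j=c\Big\}$$
for $y\in\prod_j\mathcal Y_j$, and $G(y)=+\infty$ otherwise. This public function is closed, proper and $\kappa$-strongly convex.

We may assume $g_j(0)=0$. By the Arzelà-Ascoli theorem, there is a finite family $\mathcal G$ of convex 1-Lipschitz functions vanishing at $0$ that approximates every such function within $\epsilon/(8q)$ on $\mathbb B$. Each worker replaces its function by such an approximation. An *instance* is now an element $\omega=(g_1,\dots,g_q)$ of the finite set $\mathcal G^q$.

Let $y^\omega$ minimize $G+\sum_jg_j$, and fix $s^\omega$ with
$$-s^\omega\in\partial G(y^\omega),\qquad s_j^\omega\in\partial g_j(y_j^\omega)\subset\mathbb B.$$

Write $g^*(s)=\max_{y\in\mathbb B}\{\langle s,y\rangle-g(y)\}$, and let
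$$\mathcal Z=\zeta\mathbb Z^{d+1}\cap(\mathbb B\times[-3,3]).$$
We have $|\mathcal Z|\le C\zeta^{-d-1}$, so a point of $\mathcal Z$ takes $C\ell$ bits. A *primal point* $u=(y,t)\in\mathcal Z$ is *valid* for $g$ if $t\ge g(y)$. A *dual point* $v=(s,t^*)\in\mathcal Z$ is valid for $g$ if $t^*\ge g^*(s)$. Define
$$D(u,v)=t+t^*-\langle y,s\rangle .$$
Then $|D|\le7$, and
$$D(u,v)\ge0\quad\text{if $u$ and $v$ are valid for the same function.}\tag{5}$$

Let $u_j(\omega)$ be the primal point obtained by rounding the coordinates of $y_j^\omega$ toward zero and taking the least valid $t$. Obtain the dual point $v_j(\omega)$ from $s_j^\omega$ in the same way. For two instances, put
$$D_j(\omega,\omega')=D(u_j(\omega),v_j(\omega')),\qquad W(\omega,\omega')=\sum_jD_j^-(\omega,\omega'),$$
where $D^-=\max\{0,-D\}$. Thus $W$ measures how strongly the primal solution of one instance contradicts the dual solution of the other.

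**Lemma 1** *All instances $\omega,\omega'$ satisfy*
$$\sum_j|D_j(\omega,\omega')|+\kappa\|y^\omega-y^{\omega'}\|^2\le2W(\omega,\omega')+W(\omega',\omega)+Cq\zeta.\tag{6}$$

**Proof.** We have $g_j(y_j^\omega)+g_j^*(s_j^\omega)=\langle y_j^\omega,s_j^\omega\rangle$, and both $g_j$ and $g_j^*$ are 1-Lipschitz. Together with strong monotonicity of $\partial G$, this gives
$$\sum_j\big[D_j(\omega,\omega')+D_j(\omega',\omega)\big]\le\langle y^\omega-y^{\omega'},s^\omega-s^{\omega'}\rangle+Cq\zeta\le-\kappa\|y^\omega-y^{\omega'}\|^2+Cq\zeta.$$
Now use $|D_j|=D_j+2D_j^-$ and $-\sum_jD_j(\omega',\omega)\le W(\omega',\omega)$. □

**Lemma 2** *If $\omega$ is the true instance and $\|y^\omega-y^{\omega'}\|\le\epsilon/(8\sqrt q)$, then $y^{\omega'}$, with a minimizing $x$ from the definition of $G$, is a feasible $\epsilon$-solution of (1).*

**Proof.** Since $G(y^{\omega'})\le G(y^\omega)+\langle s^{\omega'},y^\omega-y^{\omega'}\rangle$, the error in the regularized objective is at most $2\sqrt q\|y^\omega-y^{\omega'}\|\le\epsilon/4$. Regularization adds at most $\epsilon/2$, and passing to $\mathcal G$ adds at most $\epsilon/4$. □

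It therefore suffices to make $W$ small for two independent instances drawn from the posterior distribution.

## 3 Complexity analysis

Given a distribution $\pi$ on instances, expectations and the norms $\|\cdot\|_1,\|\cdot\|_2$ of random variables refer to independent $\omega,\omega'\sim\pi$. The coordinator forwards all replies, so every party knows the current $\pi$.

### 3.1 Basic properties

We use the theorem of Bronshteyn and Ivanov [12]: for $0<\eta\le1$, every compact convex subset of $[-1,1]^{d-1}$ is within Hausdorff distance $\eta$ of a polytope with at most $C\eta^{-(d-2)/2}$ vertices. Projecting the vertices onto the set and applying Carathéodory's theorem gives the following form.

> Every finite set $S\subset[-1,1]^{d-1}$ has a subset of at most $C\eta^{-(d-2)/2}$ points whose convex hull is within distance $\eta$ of each point of $S$.

An epigraph has dimension $d+1$. The next lemma saves two dimensions by treating them with the coarse relative accuracy $\theta$.

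**Lemma 3** *(Approximation step) Fix $\pi$ and $j$. There are nonnegative functions $a_j$ of $u_j(\omega)$, $b_j$ of $v_j(\omega)$ and $\chi_j$ of $\omega$, with $a_j,b_j\le C/\zeta$ and*
$$\mathbb E(a_j+b_j)\le C(\|D_j\|_2+\zeta),\qquad \mathbb E\chi_j\le C(\theta\|D_j\|_1+\zeta).\tag{7}$$
*There is also a message of at most $C\ell^7\eta^{-(d-2)/2}$ bits, determined by $\pi$ and $g_j$, such that any two instances producing the same message satisfy*
$$D_j^-(\omega,\omega')\le\eta\sqrt{a_j(\omega)b_j(\omega')}+\chi_j(\omega)+\chi_j(\omega').\tag{8}$$

**Proof.** Let $\bar u=(\bar y,\bar t)$ and $\bar v=(\bar s,\bar t^*)$ be the means of $u_j$ and $v_j$. Put $h(u)=D(u,\bar v)$, $h^*(v)=D(\bar u,v)$ and $h_0=D(\bar u,\bar v)$. Then
$$D(u,v)=h(u)+h^*(v)-h_0-\langle y-\bar y,s-\bar s\rangle.\tag{9}$$
At $(u_j(\omega),v_j(\omega'))$, each of $h,h^*,h_0$ is a conditional expectation of $D_j$, so its $L^1$ norm is at most $\|D_j\|_1$. The last term of (9) is orthogonal to the others, so its $L^2$ norm is at most $\|D_j\|_2$.

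Let $\Sigma$ and $\Sigma'$ be the covariance matrices of the $y$-part of $u_j$ and the $s$-part of $v_j$, each increased by $\zeta^2I$. Their eigenvalues lie in $[\zeta^2,2]$, and $\operatorname{tr}(\Sigma\Sigma')\le\|D_j\|_2^2+C\zeta^2$. The matrix
$$H=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$$
satisfies $H\Sigma H=\Sigma'$, so $\|H\|,\|H^{-1}\|\le\sqrt2/\zeta$. Define
$$a_j=\|H^{1/2}(y-\bar y)\|^2,\qquad b_j=\|H^{-1/2}(s-\bar s)\|^2,$$
$$\chi_j=3\theta\big(|h(u_j)|+|h^*(v_j)|+|h_0|\big)+6\zeta.$$
Let $\Lambda=H^{1/2}\Sigma H^{1/2}=H^{-1/2}\Sigma'H^{-1/2}$. Both $\mathbb Ea_j$ and $\mathbb Eb_j$ are at most
$$\operatorname{tr}\Lambda\le(d\operatorname{tr}\Lambda^2)^{1/2}=(d\operatorname{tr}\Sigma\Sigma')^{1/2}.$$
This proves (7).

We next partition the primal points into cells. Divide $[-7,7]$ into $[-\zeta/2,\zeta/2]$ and geometric intervals of ratio at most $1+\theta$ on either side, and group the points by the interval containing $h(u)$. Two points in one group satisfy $|h(u')-h(u)|\le\theta|h(u)|+\zeta$.

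Within a group, the points with $\|y-\bar y\|\le\zeta$ form one *central* cell. For the other points put $z=H^{1/2}(y-\bar y)$, so that $\zeta^{3/2}/C\le|z|_\infty\le C\zeta^{-1/2}$. Subdivide them by the value of $|z|_\infty$ up to a factor $1+\theta$, and by a facet of $[-1,1]^d$ containing $z/|z|_\infty$. There are at most $C(\ell/\theta)^2=C\ell^6$ cells.

The worker considers only the points valid for $g_j$. From each central cell containing such points, it sends one. In every other cell, it applies the approximation theorem to the vectors $z/|z|_\infty$, which lie in one facet, and sends the corresponding points. The message has the stated length.

Suppose $\omega$ and $\omega'$ produce the same message. Let $u=u_j(\omega)$ and $v=v_j(\omega')$, and let $u^i$ be the points sent from the cell of $u$. They are also valid for $\omega'$, so $D(u^i,v)\ge0$ by (5). In a noncentral cell, rescaling the approximating convex combination gives
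$$z=\sum_i\rho_iz^i+z',\qquad \rho_i\ge0,\qquad |1-\rho|\le\theta,\qquad \|z'\|\le\eta\|z\|,$$
where $\rho=\sum_i\rho_i$. By (9),
$$D(u,v)-\sum_i\rho_iD(u^i,v)=\Big[h(u)-\sum_i\rho_ih(u^i)\Big]+(1-\rho)(h^*(v)-h_0)-\langle z',H^{-1/2}(s-\bar s)\rangle .$$
The bracket has absolute value at most $3\theta|h(u)|+2\zeta$, and (8) follows. In a central cell, take $\rho_1=1$. The inner product is then at most $4\zeta$ in absolute value, and (8) follows again. □

We now define a *sampling step*. Fix $\pi$ and $j$, and let $\mu,\nu$ be the laws of $u_j,v_j$. Sums below run over their supports.

The functions $D(\cdot,v)$ span a subspace of $L^1(\mu)$ of dimension at most $d+2$. By Auerbach's lemma, it has a basis of unit vectors $\phi_i$ whose coordinate functionals have norm one. Hence $\phi=1+\sum_i|\phi_i|$ satisfies
$$\sum_u\mu(u)\phi(u)\le d+3,\qquad |D(u,v)|\le\phi(u)\sum_{u'}\mu(u')|D(u',v)|.\tag{10}$$
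Write $\pi(g,u)=\pi(g_j=g,\ u_j=u)$. A worker holding $g$ sends a random point $\hat u$, with probabilities proportional to $\pi(g,u)\phi(u)$. This point is valid for $g$.

Set $\alpha=1-1/\ell$ and $\zeta_0=\zeta^{2d+4}$, and define
$$e(u,v)=\Pr\big(D(\hat u,v)<0\mid u_j=u\big),\qquad Z(u)=\sum_vD^-(u,v)\Big(\frac{\nu(v)}{\mu(u)}\Big)^\alpha.$$
Note that $e(u,v)>0$ whenever $D(u,v)<0$. If $Z(u)>\zeta_0$, let $r(u)>0$ be the average of $e(u,v)$ over $v$, weighted by the terms of $Z(u)$. Otherwise let $r(u)=0$. Put $r_j(\omega)=r(u_j(\omega))$.

Independently, the worker sends a dual point constructed in the same way with $u$ and $v$ interchanged. This defines $r_j^*$ as a function of $v_j$. All workers perform the step simultaneously.

The quantity $r(u)$ is the rate at which dual points contradicting $u$ are refuted. The next two lemmas show that it cannot be too small at one step, while its sum over all steps is bounded.

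**Lemma 4** *For $r_j=r_j(\omega)$,*
$$\mathbb E\big[D_j^-\mathbf 1_{\{r_j=0\}}\big]\le\zeta_0,\qquad \mathbb E\Big[\frac{D_j^-}{r_j}\mathbf 1_{\{r_j>0\}}\Big]\le C(\|D_j\|_1+\zeta).\tag{11}$$
*The same bounds hold for $r_j^*(\omega')$.*

**Proof.** If $r(u)=0$, then $\sum_v\nu(v)D^-(u,v)\le Z(u)\le\zeta_0$. This gives the first bound.

Let $S_g=\sum_u\pi(g,u)\phi(u)$, and let $S_g(v)$ be the same sum restricted to $D(u,v)<0$. Then $e(u,v)=\sum_g\pi(g\mid u)S_g(v)/S_g$. Convexity of $t\mapsto1/t$ gives
$$\sum_{u:D(u,v)<0}\frac{\mu(u)\phi(u)}{e(u,v)}\le\sum_{g:S_g(v)>0}S_g(v)\frac{S_g}{S_g(v)}\le d+3.\tag{12}$$
If $r(u)>0$, the inequality $\nu\le\nu^\alpha$ and the same convexity give
$$\frac1{r(u)}\sum_v\nu(v)D^-(u,v)\le\sum_{v:D(u,v)<0}\frac{\nu(v)^\alpha D^-(u,v)}{e(u,v)}.$$
Multiply by $\mu(u)$, sum over $u$, and apply (10) and (12). The second expectation in (11) is then at most
$$(d+3)\sum_{u,v}\mu(u)\nu(v)^\alpha|D(u,v)|.$$
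Finally, $\zeta_0^{-1/\ell}$ depends only on $d$, and $\alpha\ge1/2$. Distinguishing whether $\nu(v)\ge\zeta_0$ gives $\nu(v)^\alpha\le C\nu(v)+\zeta^{d+2}$. Since $|\mathcal Z|\le C\zeta^{-d-1}$, (11) follows. The dual statement is symmetric. □

**Lemma 5** *Draw $\omega\sim\pi_0$ and repeat the sampling step, using at step $k$ the posterior $\pi_k$ given all earlier replies. Let $r_{j,k},r_{j,k}^*$ be the resulting rates. If $a_j,b_j$ are fixed functions of $u_j,v_j$, respectively, with values in $[0,C/\zeta]$, then*
$$\sum_{k\ge0}\mathbb E\big[a_jr_{j,k}+b_jr_{j,k}^*\big]\le C\ell^2\big(\mathbb E_{\pi_0}(a_j+b_j)+\zeta\big),\tag{13}$$
*where the left-hand expectation is over $\omega$ and the replies.*

**Proof.** Fix the history before step $k$, and let $\mathbf m$ denote the replies of all workers at that step. Write $p_u(\mathbf m)$ and $p_v(\mathbf m)$ for their laws given $u_j=u$ and given $v_j=v$. By Bayes' rule, the step multiplies $\nu(v)/\mu(u)$ by $p_v(\mathbf m)/p_u(\mathbf m)$.

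By (5), $p_v$ is supported on the replies with $D(\hat u,v)\ge0$. These have $p_u$-probability $1-e(u,v)$. Hölder's inequality therefore gives
$$\sum_{\mathbf m}p_u(\mathbf m)^{1-\alpha}p_v(\mathbf m)^\alpha\le(1-e(u,v))^{1/\ell}\le1-e(u,v)/\ell.$$
So, given the history and $u_j=u$, the mean of $Z_{k+1}(u)$ is at most $(1-r_k(u)/\ell)Z_k(u)$. Since $r_k(u)>0$ only when $Z_k(u)>\zeta_0$, concavity yields
$$\mathbb E\big[\ln(1+Z_{k+1}(u)/\zeta_0)\mid\text{history},\,u_j=u\big]\le\ln(1+Z_k(u)/\zeta_0)-\frac{r_k(u)}{2\ell}.$$
Summing over $k$ and using $Z_0(u)\le7|\mathcal Z|/\mu_0(u)$, we obtain
$$\sum_k\mathbb E[r_k(u)\mid u_j=u]\le2\ell\Big(C\ell+\ln\frac1{\mu_0(u)}\Big).$$
Multiply by $\mu_0(u)a_j(u)$ and sum over $u$. The inequalities $t\ln(1/t)\le t\ln(1/\zeta_0)+\zeta_0$ and $\zeta_0\sum_ua_j(u)\le C\zeta$ give the primal half of (13). The dual half is symmetric. □

### 3.2 Accuracy can be guaranteed in $C(1+Q)\ell^{12}$ rounds

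Algorithm 1 conditions twice per iteration on an event that the coordinator does not observe. We declare a *failure* if the true instance lies outside such an event, or if the algorithm aborts. After a failure, any undefined action is chosen arbitrarily. Given the replies and no failure so far, the true instance has exactly the current law $\pi$.

**Lemma 6** *Suppose that $\|W\|_2\le\Delta$ under the current $\pi$, where $\Delta\ge\Delta_{\min}$. Steps 1 and 2 take at most $C\ell^{11}(1+Q)$ rounds and fail with probability at most $C\theta$. If they do not fail, then $\|W\|_2\le\Delta/2$ under the resulting distribution.*

**Proof.** By (4) and (6), $\|\sum_j|D_j|\|_2\le C\Delta$. Consequently,
$$\sum_j\|D_j\|_1\le C\Delta,\qquad \sum_j\|D_j\|_2\le\sqrt q\Big(\mathbb E\sum_jD_j^2\Big)^{1/2}\le C\sqrt q\,\Delta.$$
By (7) and Markov's inequality, the event
$$\sum_j(a_j+b_j)\le\frac{\sqrt q\,\Delta}{\theta},\qquad \sum_j\chi_j\le\frac\Delta{16}\tag{14}$$
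has probability at least $1-C\theta$. Let $\pi_0$ be the distribution after Step 1. Both (8) and (14) hold on its support, and hence throughout Step 2.

Before sampling step $k$, define the function of the instance
$$\Gamma_k=\eta\sum_j(a_jr_{j,k}+b_jr_{j,k}^*).$$
The test in Step 2 is
$$\mathbb E_{\pi_k}\Gamma_k\le\theta^2\Delta.\tag{15}$$
Lemma 5 and (14) give $\sum_k\mathbb E\Gamma_k\le C\ell^2Q\Delta/\theta$. By Markov's inequality, the probability that the first $\lceil\ell^{10}Q\rceil$ tests all fail is at most $C\ell^{-8}\theta^{-3}=C\theta$. Once (15) holds, the event
$$\Gamma_k\le\theta\Delta\tag{16}$$
has $\pi_k$-probability at least $1-\theta$. This proves the failure bound.

Fix a history at which (15) holds, work under $\pi_k$, and drop the index $k$. For a pair $\omega,\omega'$, let $J$ be the set of $j$ with $r_j(\omega)r_j^*(\omega')>0$. Define
$$W_0=\sum_{j\notin J}D_j^-,\qquad W_1=\sum_{j\in J}\min\Big\{D_j^-,\ \eta\sqrt{a_j(\omega)b_j(\omega')}\Big\},\qquad V=\sum_{j\in J}\frac{D_j^-}{\sqrt{r_j(\omega)r_j^*(\omega')}}.$$
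From (8), (14) and the first bound in (11),
$$W\le W_0+W_1+\Delta/8,\qquad \|W_0\|_2\le q\sqrt{14\zeta_0}\le C\theta\Delta.\tag{17}$$
The second bound in (11), the arithmetic-geometric mean inequality, (6) and (17) give
$$\mathbb EV\le C\Big(\sum_j\|D_j\|_1+q\zeta\Big)\le C(\mathbb EW_1+\Delta).\tag{18}$$
Bounding each minimum in $W_1$ by the geometric mean and applying Cauchy-Schwarz twice, we get
$$W_1^2\le V\,\eta\sum_{j\in J}\sqrt{a_j(\omega)r_j(\omega)}\sqrt{b_j(\omega')r_j^*(\omega')}\le V\sqrt{\Gamma(\omega)\Gamma(\omega')}.\tag{19}$$
By (15), (18) and (19),
$$(\mathbb EW_1)^2\le\theta^2\Delta\,\mathbb EV\le C\theta^2\Delta(\mathbb EW_1+\Delta).$$
Hence $\mathbb EW_1\le\Delta$ and $\mathbb EV\le C\Delta$.

Now condition both instances on (16). Expectations of nonnegative variables increase by a factor of at most 4, and (19) gives $\mathbb EW_1^2\le C\theta\Delta^2$. By (17), the new distribution satisfies
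$$\|W\|_2\le\Delta/8+C\sqrt\theta\,\Delta\le\Delta/2.$$

Long messages are sent over several rounds. By (4), Step 1 takes at most $1+C\ell^7Q$ rounds. Each sampling step takes at most $C\ell$ rounds, which gives the stated total. □

**Theorem 1** *For every $d\ge2$ there are constants $C_d$ and $q_0(d)$ such that, for all $q\ge q_0(d)$, $M\ge1$ and $\epsilon\in(0,1]$,*
$$R_d(q,M,\epsilon)\le C_d\big(1+q^{1/2-1/d}M^{-2/d}\big)\ln^{12}(q/\epsilon).$$
*The output can be taken exactly feasible.*

**Proof.** Fix the public data and any prior on $\mathcal G^q$. Initially $W\le7q$, and Algorithm 1 has $O(\ell)$ iterations. By Lemma 6, it uses $C\ell^{12}(1+Q)$ rounds and, except with probability $C\ell\theta$, ends with $\|W\|_2\le\Delta_{\min}$.

In that case, the true instance and the instance drawn in Step 3 are independent samples from the final distribution. By (6),
$$\mathbb E\|y^\omega-y^{\omega'}\|^2\le C\Delta_{\min}/\kappa=C\theta\epsilon^2/q.$$
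Markov's inequality and Lemma 2 show that the total error probability is at most $C/\ell\le1/3$.

Fixing the random choices gives, for every prior, a deterministic method with average error at most $1/3$. There are finitely many instances. There are also finitely many deterministic methods of this length in which the coordinator forwards the replies and outputs one of the points $y^\omega$. By the minimax theorem for matrix games, some mixture of these methods has error at most $1/3$ on every instance. The coordinator draws a method from that mixture and announces it with its first message. □

**Remark 1** The case $d=1$ reduces to $d=2$ by adding a variable fixed at zero. Theorem 1 bounds communication only. Maintaining $\pi$ and finding the minimax mixture are not efficient procedures.

### 3.3 Accuracy cannot be guaranteed in fewer than $q^{-\delta}Q$ sweeps

We construct instances whose approximate solutions reveal the end of a long chain of table lookups. Apart from the problem data and $Q$, the notation of this subsection is new.

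Fix $d\ge3$ and $\delta\in(0,1)$. Assume that $Q\ge q^\delta$ and that $q$ is large in terms of $d$ and $\delta$. Let $H=\lceil3/\delta\rceil$, let $b$ be the largest power of two with $b^{H+3}\le Q$, and put $T=b^H$. Since $Q\le\sqrt q$,
$$T\ge2^{-H}Q^{H/(H+3)}\ge q^{-\delta}Q.\tag{20}$$
Let $K$ be the least power of two with $K^{d-2}\ge160\,TM$, and set
$$N=K^{d-2},\quad P=b^2K^2,\quad n=3\log_2T,\quad L=n\log_2(PN),\quad m=\tfrac P2\log_2P.$$
The assumption on $Q$ implies $M\le q^{d/4}$. Hence $n$, $L$ and $\log P$ are polylogarithmic in $q$, whereas $b$ is at least a fixed positive power of $q$.

#### 3.3.1 A single table

Let $\Xi=\{0,1/K,\dots,(K-1)/K\}^{d-2}$. Assign to the $N$ points $\xi\in\Xi$ distinct polynomials $p_\xi$ over $\mathbb F_P$, of degree at most $L$ and with zero constant term.

An *address* is a pair $a=(a_0,\xi)\in\mathbb F_P\times\Xi$, and we write $a(i)=a_0+p_\xi(i)$ for $i\in\mathbb F_P$. Distinct addresses agree at no more than $L$ values of $i$. If they agree anywhere, their points $\xi$ differ.

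An *entry* is the list $w\in\mathbb F_P^P$ of values of a polynomial of degree less than $P/2$. There are $2^m$ entries, and any two differ in more than $P/2$ places. Write $w_{i,h}$ for bit $h$ of $w_i$. A *table* $U$ assigns an entry to each address.

A table is stored in $2P^2\log_2P=4mP$ blocks $j=(i,v,h,\varsigma)$, where $i,v\in\mathbb F_P$, $1\le h\le\log_2P$ and $\varsigma=\pm1$. Put $\rho=1/(2d)$. The claim that $U(a)=w$, for $a=(a_0,\xi)$, is represented by the vector $Y(a,w)$ with blocks
$$Y_j(a,w)=\rho\,\mathbf 1_{\{a(i)=v\}}\big(1,\ \xi,\ \|\xi\|^2+\varsigma w_{i,h}K^{-2}\big)\in\mathbb B.$$
For $y=(y^0,y',y'')\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, define
$$l_{j,a}(y)=2\langle\xi,y'\rangle-\big(\|\xi\|^2-\varsigma U(a)_{i,h}K^{-2}\big)y^0-y'',$$
$$g_j(y)=\rho\max\Big\{0,\ \max_{a:\,a(i)=v}l_{j,a}(y)\Big\}.\tag{21}$$
Each $l_{j,a}$ has gradient norm at most $d+1$, so $g_j$ is nonnegative, convex and 1-Lipschitz.

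**Lemma 7** *The sum of the functions (21) vanishes at every true claim $Y(a,U(a))$. For each address $a$, there is a linear function $\Psi_a\le\sum_jg_j$ such that*
$$\Psi_a(Y(\tilde a,w))\ge\begin{cases}0,&\tilde a=a,\\ \rho^2b^2/2,&\tilde a=a,\ w\ne U(a),\\ -\rho^2dL\log_2P,&\tilde a\ne a.\end{cases}$$

**Proof.** If $a(i)=\tilde a(i)=v$, then
$$l_{j,a}(Y_j(\tilde a,w))=\rho\big[-\|\xi-\tilde\xi\|^2+\varsigma(U(a)_{i,h}-w_{i,h})K^{-2}\big].\tag{22}$$
For $\tilde a\ne a$, this lies in $[-\rho d,0]$, because $K^{-2}\le\|\xi-\tilde\xi\|^2\le d-2$. For $\tilde a=a$ and $w=U(a)$, it is zero. This proves the first assertion.

For each $(i,h)$, select the block $j=(i,a(i),h,2U(a)_{i,h}-1)$. Let $\Psi_a$ be the sum of $\rho\,l_{j,a}$ over the selected blocks. By (22), $\Psi_a(Y(a,w))$ equals $\rho^2K^{-2}$ times the number of bits in which $w$ and $U(a)$ differ. This gives the first two cases. If $\tilde a\ne a$, at most $L\log_2P$ selected blocks of $Y(\tilde a,w)$ are nonzero, which gives the third. □

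#### 3.3.2 A chain of tables

A *state* is an $n$-tuple $z=(a_1,\dots,a_n)$ of addresses, identified with an element of $\mathbb F_2^L$. Identify the entries with $\mathbb F_{2^m}$, and fix an $\mathbb F_2$-linear surjection $[\,\cdot\,]:\mathbb F_{2^m}\to\mathbb F_2^L$. A *station* consists of $2n$ tables $U_1,U_1',\dots,U_n,U_n'$ and defines the map on states
$$F(z)=\sum_{i=1}^n\big[U_i(a_i)\,U_i'(a_i)\big].$$

There is one station for each *layer* $t\in\{1,\dots,T\}$ and each *label* in $\mathbb F_b^H$. The number of blocks used is
$$4nT^2P^2\log_2P\le b^5T^2(TM)^{4/(d-2)}\le Q^{2d/(d-2)}M^{4/(d-2)}=q.$$
The remaining blocks have $g_j=0$. Number the blocks so that later layers come first.

A *trajectory* is a sequence of states $z_0=0,z_1,\dots,z_T$. We give each of its steps a label as follows. Arrange the steps $1,\dots,T$ as the leaves of a complete $b$-ary tree. A node of level $h$ is an interval $\{ib^h+1,\dots,(i+1)b^h\}$, and its *initial state* is $z_{ib^h}$. Index the children of each node by $\mathbb F_b$, and regard the bits of a state as the coefficients of a polynomial over $\mathbb F_b$.

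For $1\le h\le H$, take the level-$h$ node containing $t$. Component $h$ of the label of step $t$ is the polynomial of this node's initial state, evaluated at the index of the child containing $t$. In particular, the label of step $t$ depends only on $z_0,\dots,z_{t-1}$.

Consider two trajectories $z,z^*$ and a step $t$ at which their labels agree. Call $t$ a *collision* if $z_{t-1}\ne z_{t-1}^*$. Call it a *split* if $z_{t-1}=z_{t-1}^*$ and $z_t\ne z_t^*$.

**Lemma 8** *Distinct trajectories have at least one split. The number of collisions is at most $HbL^H$ times the number of splits.*

**Proof.** Label components $h+1,\dots,H$ are constant on a node of level $h$. Call the node *shared* if they agree for the two trajectories. The root is shared, and so is every ancestor of a shared node. A shared node with different initial states has at most $L$ shared children, since distinct polynomials of degree less than $L$ agree at fewer than $L$ points.

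Suppose a shared node has equal initial states and contains a step with $z_t\ne z_t^*$. Its first such step is a split, because the remaining label components of that step depend only on states where the trajectories still agree. Applied to the root, this proves the first assertion.

Assign each collision to its lowest ancestor with equal initial states. The nodes strictly between them are shared and have different initial states. A node therefore receives at most $bL^{H-1}$ collisions. Any node receiving one contains a split, by the preceding paragraph. Each split lies in only $H$ nodes of positive level, which proves the second assertion. □

A *run* is any choice of entries $w_{t,i},w_{t,i}'$ for $t\le T$ and $i\le n$. It determines a trajectory by $z_t=\sum_i[w_{t,i}w_{t,i}']$, and hence one station in each layer.

It also determines a vector in $\mathbb B^q$. At the station of step $t$, write $z_{t-1}=(a_1,\dots,a_n)$, and put $Y(a_i,w_{t,i})$ and $Y(a_i,w_{t,i}')$ in the blocks of $U_i$ and $U_i'$. All other blocks are zero. Let $\mathcal X$ be the convex hull of these vectors over all runs. It does not depend on the tables. Our instance of (1) is
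$$\min\Big\{\sum_jg_j(y_j):\ x-y=0,\ x\in\mathcal X,\ y\in\mathbb B^q\Big\}.\tag{23}$$
The *true run* always uses the actual table entries. Denote its trajectory by $z^*$. By Lemma 7, its vector has objective value zero, which is optimal.

**Lemma 9** *If $\epsilon\le1/q$, then $z_T^*$ can be computed from the public data and any $\epsilon$-solution of (23).*

**Proof.** Let $\Psi$ be the sum of the functions $\Psi_a$ over the tables and addresses used by the true run. Then $\Psi\le\sum_jg_j$.

Evaluate $\Psi$ at the vector of any run. A step whose label differs from the true label contributes zero. A step with the true label and the true preceding state contributes a nonnegative amount. At a split, some claim is false, so the contribution is at least $\rho^2b^2/2$. A collision contributes at least $-2n\rho^2dL\log_2P$. For large $q$,
$$\rho^2\big(b^2/2-2ndL\log_2P\cdot HbL^H\big)\ge1.$$
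By Lemma 8, $\Psi$ is nonnegative on every run, and at least 1 on every run whose trajectory differs from $z^*$.

An $\epsilon$-solution satisfies
$$\Psi(x)\le\sum_jg_j(y_j)+\sqrt q\,\|x-y\|\le(1+\sqrt q)\epsilon<1/2.$$
Thus, in any representation of $x$ as a convex combination of run vectors, the trajectory $z^*$ has total weight greater than $1/2$. □

**Theorem 2** *Let $d\ge3$ and $\delta\in(0,1)$. For all sufficiently large $q$, all $M\ge1$ with $Q\ge q^\delta$, and all $\epsilon\le1/q$, every randomized method that finds an $\epsilon$-solution of each instance (23) with probability at least $2/3$ needs at least*
$$q^{-\delta}Q=q^{1/2-1/d-\delta}M^{-2/d}$$
*sweeps. In particular, $R_d(q,M,\epsilon)\ge q^{-\delta}Q$.*

**Proof.** Choose all table entries independently and uniformly. By (20), Lemma 9 and averaging, it suffices to show that a deterministic method with $T-1$ sweeps finds $z_T^*$ with probability $o(1)$.

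Let $\Pi_k$ be the transcript after $k\le T-1$ sweeps. Every reply depends on the earlier transcript and on one table. Hence, given $\Pi_k$, the tables are independent, and each is uniform on the set of tables consistent with its own workers' replies.

Call an address $a$ *exposed* in $U$ at time $k$ if the actual value of $U(a)$ has conditional probability greater than $2^{-3m/4}$ given $\Pi_k$. Call a state $(a_1,\dots,a_n)$ exposed in a station if, for every $i$, the address $a_i$ is exposed in $U_i$ or in $U_i'$.

*(i) Few states are exposed.* The workers of one table send at most $\Lambda=4mPTM$ bits. With the other tables fixed, the transcript divides its possible values into at most $2^\Lambda$ consistent sets. Except with probability $2^{-\Lambda}$, the actual consistent set therefore has density at least $2^{-2\Lambda}$.

For such a transcript, let $p_a$ be the conditional law of $U(a)$, and let $\operatorname{Ent}$ denote entropy in bits. Subadditivity gives $\sum_a(m-\operatorname{Ent}p_a)\le2\Lambda$. Moreover,
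$$(m-\operatorname{Ent}p_a)\ln2=\sum_w\big[p_a(w)\ln(2^mp_a(w))-p_a(w)+2^{-m}\big].$$
Every summand is nonnegative. When $p_a(w)>2^{-3m/4}$, it is at least $(m/5)(\ln2)p_a(w)$. A uniformly random address is therefore exposed with conditional probability at most
$$\frac{10\Lambda}{mPN}=\frac{40\,TM}{N}\le\frac14.$$
By conditional independence of the tables, the expected fraction of states exposed in a given station is at most
$$\beta_0=2^{-n}+2n2^{-\Lambda}=O(T^{-3}).\tag{24}$$

*(ii) An unexposed state has an unpredictable successor.* We claim that, for every station and all states $z,z'$,
$$\Pr\big(F(z)=z',\ z\text{ is not exposed}\mid\Pi_k\big)\le2n\,2^{-L}.\tag{25}$$
Fix $i$, and condition on all tables except $U_i$ and $U_i'$. Let $p,p'$ be the conditional probability vectors of $U_i(a_i)$ and $U_i'(a_i)$, with all components larger than $2^{-3m/4}$ replaced by zero.

For each nontrivial character $\chi$ of $\mathbb F_2^L$, the sign matrix $(\chi([ww']))_{w,w'}$ has orthogonal rows, so its norm is $2^{m/2}$. Thus
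$$\Big|\sum_{w,w'}p(w)p'(w')\chi([ww'])\Big|\le2^{m/2}\|p\|\|p'\|\le2^{-m/4}.$$
By Fourier inversion, each value of $[ww']$ has $p\times p'$-mass at most $2^{-L}+2^{-m/4}\le2^{1-L}$. A union bound over $i$ proves (25).

*(iii) The chain advances by only one layer per sweep.* For $1\le t\le T$, let $\mathcal D_t$ be the set of states exposed at time $t-1$ in some station of layer $t$. Let $E_t$ be the event $z_{t-1}^*\in\mathcal D_t$. Then $\Pr(E_1)=0$, and (24) gives $\mathbb E|\mathcal D_t|\le T\beta_02^L$.

For $t<T$, condition on $\Pi_{t-1}$ and on all tables outside layer $t$. This determines $z_{t-1}^*$ and the station of step $t$. It also determines $\mathcal D_{t+1}$, since in sweep $t$ the workers of layer $t+1$ reply before those of layer $t$. The tables of layer $t$ retain their conditional law given $\Pi_{t-1}$. Hence (25) yields
$$\Pr(E_{t+1}\setminus E_t)\le2n\,2^{-L}\,\mathbb E|\mathcal D_{t+1}|\le2nT\beta_0.$$
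It follows that $\Pr(E_T)\le2nT^2\beta_0=o(1)$.

The output is determined by $\Pi_{T-1}$. Applying (25) once more, the probability that it identifies $z_T^*$ is at most $\Pr(E_T)+2n2^{-L}=o(1)$. □

Theorems 1 and 2 give the exact exponent.

**Corollary 1** *Fix $d\ge2$, $\beta\ge0$ and $a\ge1$. Then*
$$\lim_{q\to\infty}\frac{\ln\big(1+R_d(q,\lceil q^\beta\rceil,q^{-a})\big)}{\ln q}=\max\Big\{0,\ \frac12-\frac{1+2\beta}{d}\Big\}.$$
*The same holds when rounds are replaced by sweeps.*

**Proof.** Theorem 1 gives the upper bound. If the right-hand side is positive, apply Theorem 2 with arbitrarily small $\delta$. □

**Remark 2** With short messages, the exponents for $d=2,3,4,5,6$ are $0,\ 1/6,\ 1/4,\ 3/10,\ 1/3$. For $d\ge3$, the critical message length is $q^{(d-2)/4}$. At that length, polylogarithmically many rounds suffice for the accuracies in Corollary 1. At any smaller power of $q$, polynomially many rounds are necessary.

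## 4 Consequences for LSADMM and Jacobian splitting

The workers in (2) return real vectors, so Theorem 2 does not apply directly. Call a method a *subproblem method* if it accesses the $g_j$ only as follows. In each sweep, the coordinator chooses for worker $j$ a closed proper strongly convex function $\psi_j$, and receives the exact minimizer of $g_j+\psi_j$ together with the value of $g_j$ there.

This class contains LSADMM with arbitrary adaptive choices of its penalty, stepsizes and positive proximal weights. It also contains proximal Jacobian and cyclic Gauss-Seidel schemes with positive definite subproblem metrics, including their inertial and corrected variants.

**Corollary 2** *Let $d\ge3$ and $\delta\in(0,1/6)$. For all sufficiently large $q$, every subproblem method needs at least $q^{1/2-1/d-\delta}$ sweeps in the worst case to find a $1/q$-solution of (1) with probability at least $2/3$.*

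**Proof.** Use the instances of Theorem 2 with $M=\lceil\ln^2q\rceil$ and with $\delta/2$ in place of $\delta$. By (21), each $g_j$ is a maximum of linear forms taken from a public list of at most $2N+1$ forms.

At the minimizer $y$ of $g_j+\psi_j$, some $s\in\partial g_j(y)$ satisfies $-s\in\partial\psi_j(y)$. By Carathéodory's theorem, $s$ is a convex combination of the gradients of at most $d+1$ active forms. If $\tilde g$ is their maximum, then $y$ is also the unique minimizer of $\tilde g+\psi_j$, and $\tilde g(y)=g_j(y)$.

The worker can therefore convey its exact answer by sending $d+1$ indices. This takes $O(\log q)\le M$ bits, and Theorem 2 applies. □

## 5 Brief conclusion

For model (1) with blocks of fixed dimension, the optimal number of parallel rounds at accuracy $q^{-a}$, $a\ge1$, is $\max\{1,q^{1/2-1/d}M^{-2/d}\}$ up to a factor $q^{o(1)}$. Polynomial dependence on the number of blocks can be removed for $d\le2$. For $d\ge3$, no parameter rule for LSADMM removes it, although methods with short messages can beat the interior-point exponent.

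Two questions remain open. Our optimal method uses unrestricted computation, and we do not know whether an efficient subproblem method attains the same exponent. Our lower bound uses a high-dimensional polytope in the first group, so it does not settle the exponent when that group is absent.

## References

[1] X. Chang, J. Bai, and S. Liu. Optimal linearized symmetric ADMM for multi-block separable convex programming. Preprint, 2018.

[2] B. He, F. Ma, and X. Yuan. Optimally linearizing the alternating direction method of multipliers for convex programming. *Computational Optimization and Applications*, 75, 2020.

[3] W. Deng, M.-J. Lai, Z. Peng, and W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. *Journal of Scientific Computing*, 71, 2017.

[4] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[5] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher. A single-phase, proximal path-following framework. arXiv:1603.01681.

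[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

[8] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 3, 1987.

[9] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

[10] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903.

[11] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.

[12] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

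[13] M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. *SODA*, 2010.

[14] A. C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.

[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22, 1993.

[16] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49, 1994.

[17] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17, 1988.

[18] M. Pătraşcu and M. Thorup. The power of simple tabulation hashing. *Journal of the ACM*, 59, 2012.

[19] L. J. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42, 1996.
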